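# The Price of Generalizing: Benign Misfitting Under General Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictor built from the training vectors may have to fit them badly in order to predict well. Ranade and Sahai computed this tradeoff exactly for a deterministic, noiseless design with one spike and orthogonal nuisance. We compute it for i.i.d. sub-Gaussian samples with a general covariance, an arbitrary linear target, and label noise. Three scalar equations determine the whole train–test frontier. The relative error is $O((\log n)^{3/2}/\sqrt n)$, simultaneously along the frontier and independently of the dimension and condition number. The only spectral assumption is that the eigenvalues do not collapse near index $n$. The formula gives a necessary and sufficient condition for consistency to force diverging training error. It also proves, in our sampling model, the threshold that Ranade and Sahai conjectured for non-flat nuisance tails. For $o(n)$ spikes over such a tail, a rule that knows neither the covariance nor the target approaches the frontier.

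## 1 Introduction

Fitting the sample and predicting fresh points can be competing goals even when the labels are clean. Ranade and Sahai [1] showed this for *span predictors*, the linear combinations of the $n$ training vectors. Their vectors share one spike of strength $\gamma$ and have orthogonal nuisance parts of squared length $d$. Their main theorem gives the Pareto frontier between training and test error. When $d/\gamma^2\ll n\ll d/\gamma$, test error can vanish, but only if training error diverges. They call this *benign misfitting*, or the fourth quadrant.

That calculation rests on a symmetry which puts all efficient predictors on one ray. Random sampling from a general covariance destroys the symmetry. Training error is then governed by one random Gram matrix and test error by another. The two are dependent and do not commute, and neither needs to be near a multiple of the identity.

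We show that the frontier still has a simple description. Let $\lambda_j$ be the covariance eigenvalues, $b_j^2$ the label variance carried by direction $j$, and $\sigma^2$ the noise variance. Simultaneously for all weights $\mu>0$,
$$
\min_{u\in\text{span}}\{E_{\rm test}(u)+\mu E_{\rm train}(u)\}
=(1+o(1))\;c\Big(\sigma^2+\sum_j\frac{b_j^2}{(1+a\lambda_j)^2+cq\lambda_j^2}\Big),
$$
where $(a,q,c)$ solves three equations that involve only $\mu$, $n$ and the spectrum. This is Theorem 3.2. It needs no spike and no spectral gap, and it shows that misfitting can be forced under a plain power law.

The two endpoints of this formula have known antecedents, discussed in Section 6. The contribution here is the curve between them. The authors of [1] also announce companion papers on Gaussian sampling and on several spikes. We have not seen those papers, and special cases of Section 3.5 may overlap with them.

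Section 2 recalls the one-direction calculation. Section 3 gives the general frontier and its consequences, and Section 4 proves the central estimate. Sections 5 and 6 discuss scope and related work. Appendix A makes the estimate uniform in $\mu$. Appendix B extends the lower bound to all learners with linear output.

## 2 A one-direction warm-up

Put $R=n\gamma^2/d$ and $\rho=n\gamma/d$. In the model of [1], an efficient predictor that recovers a fraction $r$ of the signal has
$$
E_{\rm test}=(r-1)^2+\frac{r^2}{R},\qquad E_{\rm train}=\Big(r\big(1+\tfrac1\rho\big)-1\Big)^2. \tag{1}
$$
A convex frontier is determined by its supporting lines. Minimizing $E_{\rm test}+\mu E_{\rm train}$ over $r$ therefore restates the frontier theorem of [1] as the function
$$
\varphi_\mu(R,\rho)=\frac{(1+\mu)/R+\mu/\rho^2}{1+1/R+\mu(1+1/\rho)^2}. \tag{2}
$$
Its value at $\mu=0$ is the best test error in the span. Its limit as $\mu\to\infty$ is the test error of the interpolator.

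The number $d$ has two roles in (1). In $\rho$ it is the trace of the nuisance covariance, and in $R$ it is the trace of its square. A general spectrum does not say which directions count as nuisance. The equations below make that choice, and the choice changes with $\mu$.

## 3 The random-design frontier with a general spectrum

### 3.1 Setup

Let the covariance $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, with $p>n\ge2$. In its eigenbasis the samples are
$$
x_i[j]=\sqrt{\lambda_j}\,z_{ji},\qquad y_i=\langle w^\star,x_i\rangle+\sigma z_{0i}.
$$
The $z_{ji}$ are independent and symmetric, with variance one and sub-Gaussian norm at most $B$. Those with $j\ge1$ share one law, and those with $j=0$ share one law. Test points have the same distribution as training points.

Write $X=[x_1,\dots,x_n]$ and $z_j=(z_{j1},\dots,z_{jn})^\top$. Put $b_j=\sqrt{\lambda_j}\,w^\star[j]$. We treat the noise as one more direction by setting $\lambda_0=0$ and $b_0=\sigma$. The mean squared errors of a span predictor $u=X\alpha$ are then
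$$
E_{\rm test}=\sum_{j=0}^pe_j^2,\qquad E_{\rm train}=\frac1n\Big\|\sum_{j=0}^pe_jz_j\Big\|^2,\qquad e_j:=\lambda_jz_j^\top\alpha-b_j. \tag{3}
$$
Assume $b\neq0$. The supporting lines and the frontier are
$$
\hat F(\mu)=\min_\alpha\{E_{\rm test}+\mu E_{\rm train}\},\qquad \hat g(t)=\min_\alpha\{E_{\rm test}:E_{\rm train}\le t\}. \tag{4}
$$

Let $\theta\in(0,\frac12]$, $h=\lceil(1-\theta)n\rceil$ and $\ell=\lceil(1+\theta)n\rceil$. Our spectral assumption is the *no-cliff condition*
$$
\sum_{j>\ell}\lambda_j^2\ \ge\ \theta n\lambda_h^2. \tag{5}
$$
It leaves the first $h-1$ eigenvalues unrestricted. For $p\ge2n$ and large $n$, it holds with a constant $\theta$ for any fixed power law, and for up to $n/2$ spikes over a flat tail.

We write $f\lesssim g$, or $f=O(g)$, when $|f|\le\theta^{-C}g$ with $C$ depending only on $B$. For symmetric matrices, $\lesssim$ refers to the semidefinite order. Define two scales,
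$$
\kappa_{\rm int}=\frac1n\sum_{j>n}\lambda_j,\qquad \kappa_{\rm span}^2=\frac1n\sum_{j>n}\lambda_j^2,\qquad\text{and put}\quad k^2=\kappa_{\rm span}^2+\mu\kappa_{\rm int}^2. \tag{6}
$$
Since $\lambda_j\ge\lambda_j^2/\lambda_h$ for $j>h$, condition (5) also holds with first powers. It follows that
$$
\sum_{j>h}\lambda_j\asymp\sum_{j>\ell}\lambda_j\asymp n\kappa_{\rm int},\qquad
\sum_{j>h}\lambda_j^2\asymp\sum_{j>\ell}\lambda_j^2\asymp n\kappa_{\rm span}^2,\qquad
\lambda_h\lesssim\kappa_{\rm span}\lesssim\kappa_{\rm int}. \tag{7}
$$

We use three standard facts about independent, centered, unit-variance sub-Gaussian variables. Their constants depend only on the sub-Gaussian bound.

**(T1)** [2, Theorem 1.1] An $M\times m$ matrix with i.i.d. entries and $M\ge m$ has smallest singular value at most $\epsilon(\sqrt M-\sqrt{m-1})$ with probability at most $(C\epsilon)^{M-m+1}+e^{-M/C}$.

**(T2)** (Hanson–Wright [3]) For a fixed matrix $A$, we have $|z^\top Az-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.

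**(T3)** (Bernstein's inequality on a net [4, Chapters 2 and 4]) For independent $z_j\in\mathbb R^m$, weights $w_j\ge0$ and $x\ge m$, with probability at least $1-2e^{-x}$,
$$
\Big\|\sum_jw_j(z_jz_j^\top-I)\Big\|\le C\Big(\sqrt{x\textstyle\sum_jw_j^2}+x\max_jw_j\Big).
$$

### 3.2 Three scalar equations

For positive $a,q,c$, define
$$
\beta=a^2+cq,\qquad N(\lambda)=1+2a\lambda+\beta\lambda^2,\qquad m_i=\frac1n\sum_{j=1}^p\frac{\lambda_j^i}{N(\lambda_j)}\quad(i=1,2). \tag{8}
$$
The sums $nm_1$ and $nm_2$ take over the two roles of $d$. The equations are
$$
a=\mu q\,m_1,\qquad c=1+\mu q\,m_2,\qquad a\,m_1+\beta\,m_2=1. \tag{9}
$$
At their solution, define
$$
F(\mu)=c\sum_{j=0}^p\frac{b_j^2}{N(\lambda_j)},\qquad g(t)=\sup_{\mu>0}\{F(\mu)-\mu t\}. \tag{10}
$$

**Lemma 3.1 (The equations describe a saddle point).** *For each $\mu>0$, system (9) has exactly one positive solution, and it satisfies $\beta=q+\mu q/c$. Moreover,*
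$$
F(0^+)=\sum_{j=0}^p\frac{b_j^2}{1+q_0\lambda_j^2},\qquad
F(\infty)=\frac{\sum_{j=0}^pb_j^2/(1+a_\infty\lambda_j)^2}{1-\frac1n\sum_j\big(\frac{a_\infty\lambda_j}{1+a_\infty\lambda_j}\big)^2}, \tag{11}
$$
*where $q_0,a_\infty>0$ solve $\sum_j\frac{q_0\lambda_j^2}{1+q_0\lambda_j^2}=n=\sum_j\frac{a_\infty\lambda_j}{1+a_\infty\lambda_j}$.*

*Proof.* For $\xi=(\xi_1,\xi_2,\tau)\in\mathbb R^2\times[0,\infty)$, set
$$
q=e^{\xi_1},\qquad c=e^{\xi_2},\qquad a=\tau\sqrt{\mu q},\qquad \beta=q+\mu q/c .
$$
Form $N_\xi$, $m_1$ and $m_2$ as in (8), but with this $\beta$. Let
$$
\Psi(\xi)=\frac1n\sum_j\log N_\xi(\lambda_j)-\log q+\log c+\frac1c-\tau^2 .
$$
Differentiating gives
$$
V:=(\partial_1\Psi,\partial_2\Psi,-\partial_\tau\Psi)=\Big(am_1+\beta m_2-1,\ \ \frac{c-1-\mu qm_2}{c},\ \ 2\big(\tau-\sqrt{\mu q}\,m_1\big)\Big). \tag{12}
$$
So $V=0$ is system (9) with the second definition of $\beta$. Under either definition, multiplying the third equation by $\mu q$ gives $a^2+\beta(c-1)=\mu q$. This says $\beta-a^2-cq=c(\beta-q-\mu q/c)$. The two systems therefore have the same solutions.

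*Uniqueness.* In $(\xi_1,\xi_2)$, the function $\log N_\xi(\lambda)$ is a log-sum-exp with exponents $0,\ \xi_1/2,\ \xi_1,\ \xi_1-\xi_2$. Its Hessian is the variance of these linear forms under the weights $(1,2a\lambda,q\lambda^2,\mu q\lambda^2/c)/N_\xi(\lambda)$. Write that variance as a sum over pairs, and keep the pairs formed by the first term with the second and third. In $\tau$, the function $\log N_\xi$ is concave. The mixed derivatives in $\tau$ cancel from the symmetric part of $DV$. Hence, for $s\in\mathbb R^3$,
$$
s^\top DV\,s\ \ge\ \frac{s_1^2}{n}\sum_j\frac{a\lambda_j/2+q\lambda_j^2}{N_\xi(\lambda_j)^2}+\frac{s_2^2}{c}+2s_3^2 . \tag{13}
$$
Thus $V$ is strictly monotone and has at most one zero.

*Existence.* Since $N_\xi(\lambda)\ge1+q\lambda^2$ and $p>n$, the function $\Psi$ is coercive in $(\xi_1,\xi_2)$, uniformly for $\tau\in[0,1]$. Its unique minimizer is continuous in $\tau$. At this minimizer the first two components of $V$ vanish, so $\tau\sqrt{\mu q}\,m_1<1$. The third component is then negative at $\tau=0$ and positive at $\tau=1$, and it vanishes in between.

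*Endpoints.* We have $a\le\sqrt\beta$. The quantity $am_1+\beta m_2$ tends to $0$ as $\beta\to0$ and to $p/n>1$ as $\beta\to\infty$. So $\beta,m_1,m_2$ stay in a compact subset of $(0,\infty)$ as $\mu$ varies. As $\mu\to0$, the bound $q\le\beta$ gives $a\to0$ and $c\to1$, and the third equation gives $q\to q_0$. As $\mu\to\infty$, the product $\mu q=a/m_1$ stays bounded, so $cq\to0$ and $a\to a_\infty$. Then $c=1+am_2/m_1$ has the same limit as $1/(1-a^2m_2)$. ∎

### 3.3 The Pareto frontier

**Theorem 3.2 (Pareto frontier under general covariance).** *There is a constant $C$, depending only on $B$, with the following property. Assume (5), and suppose that*
$$
\Delta:=\theta^{-C}\frac{(\log n)^{3/2}}{\sqrt n}\le\frac14 .
$$
*Then with probability at least $1-n^{-5}$,*
$$
(1-\Delta)F(\mu)\le\hat F(\mu)\le(1+\Delta)F(\mu)\qquad\text{for all }\mu>0, \tag{14}
$$
$$
(1-\Delta)\,g\Big(\frac t{1-\Delta}\Big)\le\hat g(t)\le(1+\Delta)\,g\Big(\frac t{1+\Delta}\Big)\qquad\text{for all }t\ge0. \tag{15}
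$$
*The solution of (9) satisfies*
$$
1\le c\lesssim1,\qquad \beta\asymp(1+\mu)/k^2 . \tag{16}
$$

Most of the work concerns a single weight $\mu$. We isolate that step and prove it in Section 4.

**Proposition 3.3 (One supporting line).** *Under the hypotheses of Theorem 3.2, fix $\mu>0$. Then (16) holds. With probability at least $1-n^{-10}$, the matrix $X$ has rank $n$ and*
$$
\big|\hat F(\mu)/F(\mu)-1\big|\lesssim(\log n)^{3/2}/\sqrt n .
$$

*Proof of Theorem 3.2.* Proposition 3.3 and Lemma A.1 give (14). When $X$ has rank $n$, the span contains a unique interpolator. Convex duality then gives $\hat g(t)=\sup_{\mu>0}\{\hat F(\mu)-\mu t\}$, by Slater's condition for $t>0$ and by letting $\mu\to\infty$ for $t=0$. Substituting (14) gives (15). ∎

**How to read the bound.** The random frontier lies between two dilations of one deterministic curve. Because the error is relative, the bound stays informative when test error vanishes and training error diverges.

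The power $n^{-1/2}$ cannot be improved, and some condition like (5) is needed. Take Gaussian data with $\Sigma=I_p$ and $\sigma=0$. The projection of $w^\star$ onto the span both interpolates and minimizes test error, so $\hat F(\mu)/\|b\|^2$ has law $\mathrm{Beta}(\frac{p-n}2,\frac n2)$. Its relative fluctuations have order $n^{-1/2}$ when $p=2n$, and order one when $p=n+1$.

### 3.4 Exactly when misfitting is forced

Consider a sequence of problems with $n\to\infty$, with $B$ and $\theta$ fixed, $\sigma$ bounded, and $\sum_{j\ge1}b_j^2=1$. Let $\Gamma$ equal $\lambda_j$ with probability $b_j^2$. This random eigenvalue replaces the spike strength $\gamma$. Call $E_{\rm test}-\sigma^2$ the *excess error*. A sequence of span predictors is *consistent* if its excess error tends to zero. Limits and bounds on random errors are meant in probability.

**Corollary 3.4 (A criterion for the fourth quadrant).**

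*(a) A consistent sequence exists if and only if $\Gamma/\kappa_{\rm span}\to\infty$ in probability.*

*Suppose this holds, and that $\kappa_{\rm int}/\Gamma$ converges in law on $[0,\infty]$ to $Y$, as it always does along a subsequence.*

*(b) If $\mathbb EY^2=\infty$, every consistent sequence has $E_{\rm train}\to\infty$. If $\mathbb EY^2<\infty$, some consistent sequence has bounded training error.*

*(c) Fix $\varepsilon>0$. The least training error compatible with excess error at most $\varepsilon$ diverges if $\varepsilon<\mathbb P(Y=\infty)$, and stays bounded if $\varepsilon>\mathbb P(Y=\infty)$.*

*Proof.* By (16), $F$ is bounded, so $\hat F=F+o_P(1)$ uniformly in $\mu$. By (11) and (16), $F(0^+)-\sigma^2=\mathbb E(1+q_0\Gamma^2)^{-1}$ with $q_0\asymp\kappa_{\rm span}^{-2}$. This proves (a).

Fix $\mu\le1$. Then $k/\Gamma$ converges in law to $\sqrt\mu\,Y$. We have $1+\beta\lambda^2\le N(\lambda)\le(1+\sqrt\beta\lambda)^2$, and $0\le c-1=\mu qm_2\le\mu$ because $qm_2\le\beta m_2\le1$. For a constant $C$ it follows that
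$$
A_-(\mu)-o_P(1)\le\hat F(\mu)-\sigma^2\le A_+(\mu)+o_P(1), \tag{17}
$$
$$
A_-(\mu)=\mathbb E\Big(1+\frac C{\sqrt\mu\,Y}\Big)^{-2},\qquad A_+(\mu)=C\mu+\mathbb E\Big(1+\frac1{C\mu Y^2}\Big)^{-1}.
$$
As $\mu\downarrow0$, both $A_\pm(\mu)$ tend to $\mathbb P(Y=\infty)$, and $A_-(\mu)/\mu$ increases to $\mathbb EY^2/C^2$.

A predictor with excess error at most $\varepsilon$ has $E_{\rm train}\ge(\hat F(\mu)-\sigma^2-\varepsilon)/\mu$. Letting $n\to\infty$ and then $\mu\downarrow0$ proves both divergence claims.

The minimizer defining $\hat F(\mu)$ has excess error at most $\hat F(\mu)-\sigma^2$ and training error at most $(\hat F(\mu)-\sigma^2)/\mu$. For (c), fix $\mu$ with $A_+(\mu)<\varepsilon$. For (b), use $A_+(\mu)\le C\mu(1+\mathbb EY^2)$, and let $\mu=\mu_n\to0$ so slowly that the remainder in (17) is $o_P(\mu_n)$. ∎

For one spike over a flat tail with $d\ge2n$, we have $\Gamma=\gamma$ and $\kappa_{\rm span}^2\asymp\kappa_{\rm int}\asymp d/n$. The conditions in (a) and (b) become $R\to\infty$ and $\rho\to0$, which is the window of [1].

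For an example without a gap, take $\lambda_j=j^{-\nu}$ with $\frac12<\nu<1$ and $p\ge2n$, and put the target on the first direction. Then $\kappa_{\rm span}\asymp n^{-\nu}$ and $\kappa_{\rm int}\asymp p^{1-\nu}/n$. Consistent span predictors exist however large $p$ is. All of them have diverging training error exactly when $p\gg n^{1/(1-\nu)}$.

### 3.5 Many spikes over a non-flat tail

Suppose now that the spectrum consists of a set $S$ of $o(n)$ spikes of arbitrary strengths, together with the eigenvalues of a nuisance covariance $\Omega$. Write $d_1=\operatorname{tr}\Omega$ and $d_2=\operatorname{tr}\Omega^2$, and assume $n\|\Omega\|^2=o(d_2)$. Since $d_2\le\|\Omega\|d_1$, we also have $nd_2=o(d_1^2)$ and $n\|\Omega\|=o(d_1)$.

**Corollary 3.5 (The directions decouple).** *Put $R_j=n\lambda_j^2/d_2$ and $\rho_j=n\lambda_j/d_1$. Uniformly in $\mu>0$,*
$$
\hat F(\mu)=(1+o_P(1))\Big(\sigma^2+\sum_{j\ge1}b_j^2\,\varphi_\mu(R_j,\rho_j)\Big). \tag{18}
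$$

*Proof.* For large $n$, condition (5) holds with $\theta=\frac12$, and $\kappa_{\rm int}\sim d_1/n$, $\kappa_{\rm span}^2\sim d_2/n$. By (16), $\kappa_{\rm int}^{-2}\lesssim\beta\lesssim\kappa_{\rm span}^{-2}$. So $N=1+o(1)$ on the spectrum of $\Omega$. On the spikes use $\lambda^i/N(\lambda)\le\beta^{-i/2}$. Uniformly in $\mu$, this gives
$$
m_1\sim d_1/n,\qquad m_2=(1+o(1))\,d_2/n+o(1/\beta).
$$
We have $\mu q\le c\beta$ and $\mu qm_1^2=am_1\le1$. Hence $c-1=\mu qm_2=o(1)$ and $\beta\sim(1+\mu)q$. The third equation in (9) now gives $1/q\sim(1+\mu)d_2/n+\mu d_1^2/n^2$. Therefore
$$
N(\lambda_j)\sim\frac{1+(1+\mu)/R_j+\mu(1+1/\rho_j)^2}{(1+\mu)/R_j+\mu/\rho_j^2}.
$$
This differs from $1/\varphi_\mu(R_j,\rho_j)$ only by the term $\mu/R_j$ in the numerator. That term equals $(nd_2/d_1^2)\,\mu/\rho_j^2$ and is negligible. ∎

For a noiseless unit-variance target on one spike, (18) is the frontier (2) with $R=n\gamma^2/\operatorname{tr}\Omega^2$ and $\rho=n\gamma/\operatorname{tr}\Omega$. In particular, the best span error vanishes exactly when $n\gg\operatorname{tr}(\Omega^2)/\gamma^2$. This is the threshold conjectured in [1, Section 7.1].

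The minimizer in (4) uses the unknown target. In the present model the data alone suffice. Let $K=X^\top X$ and $K_0=K-\lambda_{\min}(K)I$.

**Proposition 3.6 (A data-driven rule approaches the frontier).** *Assume also that $\|b\|$ is bounded, and let $t=o(d_1^2/(nd_2))$. Let $\hat\alpha$ minimize $\|K_0\alpha-y\|$ subject to $\|K\alpha-y\|^2\le nt$. Then $E_{\rm train}(X\hat\alpha)\le t$ and $E_{\rm test}(X\hat\alpha)\le\hat g(t)+o_P(1)$.*

*Proof.* Let $K_S=\sum_{j\in S}\lambda_jz_jz_j^\top$. By (T3), $\|K-K_S-d_1I\|=O_P(\sqrt{nd_2})$. Since $K_S$ is positive semidefinite and singular, $\lambda_{\min}(K)=d_1+O_P(\sqrt{nd_2})$ and $\|K_0-K_S\|=O_P(\sqrt{nd_2})$.

Every feasible $\alpha$ has $\|\alpha\|\le(\|y\|+\sqrt{nt})/\lambda_{\min}(K)$, so $\sqrt{d_2}\,\|\alpha\|=o_P(1)$ uniformly. By (T3) again, $\sum_{j\notin S}\lambda_j^2(z_j^\top\alpha)^2=o_P(1)$ uniformly. Define $b_*^2=\sum_{j\notin S}b_j^2$ and $b_*z_*=\sum_{j\notin S}b_jz_j$, with $j=0$ included. Then
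$$
\sqrt{E_{\rm test}}=\Big(\sum_{j\in S}e_j^2+b_*^2\Big)^{1/2}+o_P(1),\qquad
\frac{\|K_0\alpha-y\|}{\sqrt n}=\frac1{\sqrt n}\Big\|\sum_{j\in S}e_jz_j-b_*z_*\Big\|+o_P(1).
$$
Apply (T3) to the rows of the matrix with columns $(z_j)_{j\in S}$ and $z_*$, omitting $z_*$ if $b_*=0$. All its singular values are $\sqrt n(1+o_P(1))$. The normalized criterion is thus $(1+o_P(1))\sqrt{E_{\rm test}}+o_P(1)$, uniformly on the feasible set. Finally, $\hat g(t)=O_P(1)$ by Theorem 3.2. ∎

## 4 Deleting directions identifies the frontier

This section proves Proposition 3.3. We find three random traces that nearly solve (9), and then use the saddle structure to show that they are near the true solution.

Put $\eta=n/\mu$ and $\delta=\theta^{-C_1}\sqrt{(\log n)/n}$, where $C_1=C_1(B)$ is chosen in Section 4.3. The constant $C$ of Theorem 3.2 is chosen last. We may therefore assume that $n$ is large, that $\theta n\ge\sqrt n$, and that $\delta$ is smaller than any of the fixed powers of $\theta$ below.

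### 4.1 The two Gram matrices

For $J\subset\{0,\dots,p\}$ with $|J|\le2$, define
$$
K^J=\sum_{j\notin J}\lambda_jz_jz_j^\top,\qquad W^J=\sum_{j\notin J}\lambda_j^2z_jz_j^\top,\qquad L^J=\begin{pmatrix}W^J&K^J\\K^J&-\eta I\end{pmatrix}.
$$
We omit $J$ when it is empty. If $W\succ0$, block inversion gives
$$
G:=L^{-1}=\begin{pmatrix}G_1&G_2\\G_2^\top&-G_3\end{pmatrix},\quad G_1=(W+K^2/\eta)^{-1},\quad G_2=G_1K/\eta,\quad G_3=(\eta I+KW^{-1}K)^{-1}, \tag{19}
$$
and likewise for $G^J$. The three traces are
$$
\hat q=\operatorname{tr}G_1,\qquad\hat a=\operatorname{tr}G_2,\qquad\hat c=1+\operatorname{tr}G_3 .
$$
Define $\hat\beta,\hat N,\hat m_1,\hat m_2$ from them by (8).

**Lemma 4.1 (Orders of magnitude).** *On an event $\mathcal G$ of probability at least $1-n^{-20}$, for all $|J|\le2$,*
$$
K^J\gtrsim n\kappa_{\rm int}I,\qquad W^J\gtrsim n\kappa_{\rm span}^2I,\qquad W^J\lesssim(K^J)^2/n, \tag{20}
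$$
$$
\|G_1^J\|\lesssim\frac1{nk^2},\qquad\|G_2^J\|\lesssim\frac{\sqrt\mu}{nk}\le\frac1{n\kappa_{\rm int}},\qquad\|G_3^J\|\lesssim\frac1n, \tag{21}
$$
$$
\hat q\asymp\frac1{k^2},\qquad\frac{\mu\kappa_{\rm int}}{k^2}\lesssim\hat a\lesssim\frac{\sqrt\mu}k,\qquad1\le\hat c\lesssim1,\qquad\hat\beta\asymp\frac{1+\mu}{k^2}. \tag{22}
$$
*In particular, $\kappa_{\rm int}^{-2}\lesssim\hat\beta\lesssim\kappa_{\rm span}^{-2}$, and $\hat N(\lambda_j)\asymp1$ for $j>h$.*

*Proof.* Split $1,\dots,p$ into consecutive blocks of length $\ell$, discarding the remainder. Call a block good if $\sum z_jz_j^\top\gtrsim nI$ over the block after any two of its indices are deleted. By (T1), a block is bad with probability at most $2\ell^2e^{-\theta n/C}$.

By Markov's inequality, outside an event of four times that probability, good blocks carry at least half of $\sum_i\lambda_{i\ell}$ and half of $\sum_i\lambda_{i\ell}^2$. Every eigenvalue in block $i$ is at least $\lambda_{i\ell}$. Also $\ell\sum_i\lambda_{i\ell}\ge\sum_{j>\ell}\lambda_j$, and the same holds for squares. With (7), this proves the first two bounds in (20).

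Let $K_>$ and $W_>$ be the parts of $K$ and $W$ with $j>h$. By (T3) and (7), $\|K_>\|\lesssim n\kappa_{\rm int}$ and $\|W_>\|\lesssim n\kappa_{\rm span}^2$. By (T1), the matrix $[z_1,\dots,z_h]$ has smallest singular value $\gtrsim\sqrt n$. Include these events in $\mathcal G$. For any $\alpha$,
$$
\Big(n\sum_{j\le h,\,j\notin J}\lambda_j^2(z_j^\top\alpha)^2\Big)^{1/2}\lesssim\Big\|\sum_{j\le h,\,j\notin J}\lambda_j(z_j^\top\alpha)z_j\Big\|\le\|K^J\alpha\|+\|K_>\|\|\alpha\|\lesssim\|K^J\alpha\|.
$$
Also $n\,\alpha^\top W_>\alpha\lesssim n^2\kappa_{\rm int}^2\|\alpha\|^2\lesssim\|K^J\alpha\|^2$. This proves the third bound in (20).

The bounds (21) follow from (20), because $G_2G_2^\top\preceq G_1/\eta$ and $G_3\preceq K^{-1}WK^{-1}$. They give the upper bounds in (22).

On the orthogonal complement of $z_1,\dots,z_h$, the quadratic form of $W+K^2/\eta$ is at most $\|W_>\|+\|K_>\|^2/\eta\lesssim nk^2$. This subspace has dimension $n-h\gtrsim n$, so $\hat q\gtrsim k^{-2}$ by the min–max principle. Then $\hat a\ge\lambda_{\min}(K)\hat q/\eta\gtrsim\mu\kappa_{\rm int}/k^2$. For the lower bound on $\hat\beta$, use $\hat\beta\ge\hat q$ when $\mu\le1$. When $\mu\ge1$, use $\hat\beta\ge\hat a^2$ and $k^2\asymp\mu\kappa_{\rm int}^2$. ∎

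### 4.2 Exact identities

By (3) and (4), $\hat F(\mu)=b^\top Hb$ for a positive semidefinite matrix $H$ that does not depend on $b$. Let $Z_J$ have rows $z_j^\top$ for $j\in J$, let $\Lambda=\operatorname{diag}(\lambda_j)_{j\in J}$, and put
$$
\mathbf q=Z_JG_1^JZ_J^\top,\qquad\mathbf a=Z_JG_2^JZ_J^\top,\qquad\mathbf c=I+Z_JG_3^JZ_J^\top .
$$
For $J=\{j\}$ these are scalars $q_j,a_j,c_j$. Put $\beta_j=a_j^2+c_jq_j$ and $N_j=1+2a_j\lambda_j+\beta_j\lambda_j^2$. Finally, put $T_j=\lambda_j^2z_j^\top G_1z_j+\lambda_jz_j^\top G_2z_j$.

**Lemma 4.2 (Deleting one or two directions).** *On $\mathcal G$,*
$$
\eta\hat a=\sum_j\lambda_jz_j^\top G_1z_j,\qquad\eta(\hat c-1)=\sum_j\lambda_j^2z_j^\top G_1z_j,\qquad n=\sum_jT_j, \tag{23}
$$
$$
z_j^\top G_1z_j=\frac{q_j}{N_j},\qquad T_j=\frac{a_j\lambda_j+\beta_j\lambda_j^2}{N_j}, \tag{24}
$$
$$
(H_{JJ})^{-1}=\Lambda\mathbf q\Lambda+(I+\Lambda\mathbf a)\,\mathbf c^{-1}(I+\Lambda\mathbf a)^\top. \tag{25}
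$$

*Proof.* The equation $LG=I$ contains $KG_1=\eta G_2^\top$, $\ WG_1+KG_2^\top=I$ and $KG_2+\eta G_3=I$. Taking traces gives (23).

Let $U=\operatorname{diag}(z_j,z_j)\in\mathbb R^{2n\times2}$. Then $L=L^{\{j\}}+UAU^\top$ and $U^\top G^{\{j\}}U=M$, where
$$
A=\begin{pmatrix}\lambda_j^2&\lambda_j\\\lambda_j&0\end{pmatrix},\qquad M=\begin{pmatrix}q_j&a_j\\a_j&1-c_j\end{pmatrix}.
$$
We have $\det(I+MA)=N_j$, which is nonzero because $L$ is invertible. The resolvent identity gives $U^\top GU=(I+MA)^{-1}M$. The first row of this matrix is $\big(q_j,\ a_j+(\beta_j-q_j)\lambda_j\big)/N_j$, which proves (24).

At the optimal $\alpha$, put $v=\eta^{-1}\sum_je_jz_j$ and $f_j=-(e_j+z_j^\top v)$. Differentiating the optimal value in $b$ gives $f=Hb$. Optimality in $\alpha$ gives $\sum_j\lambda_jf_jz_j=0$. If $b$ is supported on $J$, this condition and the definition of $v$ read
$$
W^J\alpha+K^Jv=Z_J^\top\Lambda f_J,\qquad K^J\alpha-\eta v=-Z_J^\top e_J .
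$$
Solving with $G^J$ gives $Z_J\alpha=\mathbf q\Lambda f_J-\mathbf ae_J$ and $Z_Jv=\mathbf a^\top\Lambda f_J+(\mathbf c-I)e_J$. Substituting into the definitions of $e_J$ and $f_J$ yields
$$
b_J=\Lambda\mathbf q\Lambda f_J-(I+\Lambda\mathbf a)e_J,\qquad\mathbf c\,e_J=-(I+\Lambda\mathbf a)^\top f_J .
$$
Eliminate $e_J$ and use $f_J=H_{JJ}b_J$ to get (25). ∎

### 4.3 The traces nearly solve the equations

Call $J$ *typical* if
$$
\|\mathbf q-\hat qI\|\le\delta/k^2,\qquad\|\mathbf a-\hat aI\|\le\delta/\kappa_{\rm int},\qquad\|\mathbf c-\hat cI\|\le\delta. \tag{26}
$$
The matrix $G^J$ is independent of $Z_J$. Condition on a value of $G^J$ that satisfies (21), and apply (T2) to each entry of $\mathbf q,\mathbf a,\mathbf c$, using $\|G_i^J\|_F\le\sqrt n\|G_i^J\|$. This compares the entries with the traces of the blocks of $G^J$. Since $G-G^J$ has rank at most four, on $\mathcal G$ these traces differ from $\hat q,\hat a,\hat c-1$ by at most a constant times the bounds in (21). For $C_1$ large, every $J$ therefore satisfies
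$$
\mathbb P(\mathcal G\cap\{J\text{ is not typical}\})\le n^{-40}.
$$

A union bound over all $J$ would depend on $p$, so we use weighted averages. Let $\mathbb 1_J$ indicate that $J$ is not typical, and define
$$
\zeta_j=1+\frac{\|z_j\|^2}n,\qquad\omega_j=\frac{\lambda_j}{n\kappa_{\rm int}}+\frac{\lambda_j^2}{n\kappa_{\rm span}^2},\qquad\pi_j=\frac{c\,b_j^2}{N(\lambda_j)F(\mu)} .
$$
The weights $\omega_j$ and $\pi_j$ are deterministic, with $\sum_{j>h}\omega_j\lesssim1$ and $\sum_j\pi_j=1$. The $\zeta_j$ have bounded second moments. Apply a union bound over $1\le j\le h$, and then the Cauchy–Schwarz and Markov inequalities. With probability at least $1-n^{-15}$, the event $\mathcal G$ holds, every singleton in $\{1,\dots,h\}$ is typical, and
$$
\sum_{j>h}\omega_j\zeta_j\mathbb 1_{\{j\}}\le\delta,\qquad\sum_j\pi_j\zeta_j\mathbb 1_{\{j\}}\le\delta,\qquad\sum_{j\ne l}\pi_j\pi_l\zeta_j\zeta_l\mathbb 1_{\{j,l\}}\le\delta^2. \tag{27}
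$$
We work on this event from now on.

Let $J$ be typical and $D=\operatorname{diag}(\hat N(\lambda_j)^{1/2})_{j\in J}$. Then $\|D^{-1}\Lambda\|\le\hat\beta^{-1/2}\lesssim\min(k,\kappa_{\rm int})$ and $\|D^{-1}(I+\hat a\Lambda)\|\le1$. By (25) and (26),
$$
D^{-1}(H_{JJ})^{-1}D^{-1}=D^{-2}\big(\hat q\Lambda^2+(I+\hat a\Lambda)^2/\hat c\big)+O(\delta)=I/\hat c+O(\delta).
$$
Inverting,
$$
DH_{JJ}D=\hat cI+O(\delta). \tag{28}
$$

For a typical singleton, (25) says $H_{jj}=c_j/N_j$. So (28) gives $N_j=\hat N(\lambda_j)(1+O(\delta))$. By (22) and (26), also $q_j=\hat q(1+O(\delta))$ and $\beta_j=\hat\beta(1+O(\delta))$. Then (24) becomes
$$
z_j^\top G_1z_j=\frac{\hat q\,(1+O(\delta))}{\hat N(\lambda_j)},\qquad
T_j=\frac{\hat a\lambda_j+\hat\beta\lambda_j^2}{\hat N(\lambda_j)}+O(\delta)\,\frac{\lambda_j/\kappa_{\rm int}+\hat\beta\lambda_j^2}{\hat N(\lambda_j)} .
$$
The last fraction is $O(1)$ for $j\le h$ and $O(n\omega_j)$ for $j>h$, so its sum is $O(n)$.

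An atypical index $j\ge1$ has $j>h$. For such an index, (21) and (22) bound $z_j^\top G_1z_j$ and its main term by $O(\zeta_j/k^2)$. They bound $T_j$ and its main term by $O(n\omega_j\zeta_j)$. Sum these errors with (27), and use $\hat m_1\gtrsim\kappa_{\rm int}$ and $\hat m_2\gtrsim\kappa_{\rm span}^2$. The identities (23) give
$$
\hat a=\mu\hat q\hat m_1(1+O(\delta)),\qquad\hat c-1=\mu\hat q\hat m_2(1+O(\delta)),\qquad\hat a\hat m_1+\hat\beta\hat m_2=1+O(\delta). \tag{29}
$$

### 4.4 Near-solutions are close to the solution

Multiplying the last equation in (29) by $\mu\hat q$ gives
$$
\mu\hat q\,(1+O(\delta))=\hat a^2+\hat\beta(\hat c-1)=\hat c\,(\hat\beta-\hat q).
$$
Thus $\tilde c:=\mu\hat q/(\hat\beta-\hat q)$ equals $\hat c\,(1+O(\delta))$. Put $\hat\tau=\hat a/\sqrt{\mu\hat q}$ and $\hat\xi=(\log\hat q,\log\tilde c,\hat\tau)$. In the coordinates of Lemma 3.1, $N_{\hat\xi}=\hat N$ exactly.

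Let $\chi=\sqrt\mu\,\kappa_{\rm int}/k\in(0,1)$. By (22), $\chi\lesssim\hat\tau\lesssim1$. So (12) and (29) give $V(\hat\xi)=O(\delta)$.

Consider points $\xi$ of the domain within distance $\varrho\le1$ of $\hat\xi$. There $q\asymp k^{-2}$, $c\asymp1$ and $\tau\lesssim1$, so $N_\xi(\lambda_j)\asymp1$ for $j>h$. The coefficient of $s_1^2$ in (13) is therefore
$$
\gtrsim a\kappa_{\rm int}+q\kappa_{\rm span}^2\ \asymp\ \tau\chi+1-\chi^2\ \ge\ \hat\tau\chi+1-\chi^2-\varrho .
$$
Since $\hat\tau\gtrsim\chi$, this is $\gtrsim1$ when $\varrho$ is a suitable fixed power of $\theta$. Hence $s^\top DV\,s\gtrsim\|s\|^2$ on that ball, uniformly in $\mu$.

Let $\xi^\star$ be the zero of $V$. Integrate (13) along the segment from $\hat\xi$ to $\xi^\star$, discarding the nonnegative contribution from outside the ball:
$$
\|\hat\xi-\xi^\star\|\,\min\{\varrho,\|\hat\xi-\xi^\star\|\}\ \lesssim\ \langle V(\hat\xi),\hat\xi-\xi^\star\rangle\ \lesssim\ \delta\,\|\hat\xi-\xi^\star\|.
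$$
As $\delta$ is small, $\|\hat\xi-\xi^\star\|\lesssim\delta$. The solution of (9) thus has $\beta=\hat\beta(1+O(\delta))$ and $|a-\hat a|\lesssim\delta\sqrt{\mu\hat q}\lesssim\delta\hat\beta^{1/2}$. It follows that
$$
c=\hat c\,(1+O(\delta)),\qquad N(\lambda)=\hat N(\lambda)(1+O(\delta))\quad\text{for all }\lambda\ge0. \tag{30}
$$
Our event has positive probability, so (22) also proves the deterministic bounds (16).

### 4.5 Adding up the directions

Let $\tilde H_{jl}=\sqrt{N(\lambda_j)N(\lambda_l)}\,H_{jl}$. By (28) and (30), $\tilde H_{jj}=c+O(\delta)$ for typical singletons, and $\tilde H_{jl}=O(\delta)$ for typical pairs.

The remaining entries need only a crude bound. Let $j=0$ or $j>h$, so that $N(\lambda_j)\lesssim1$. When $b$ is the $j$th unit vector, the interpolator is $\alpha=K^{-1}z_j$. By (20), $H_{jj}\le2+2\alpha^\top W\alpha\lesssim\zeta_j$. All other singletons are typical, and $H\succeq0$. Hence $|\tilde H_{jl}|\lesssim\sqrt{\zeta_j\zeta_l}$ for all $j,l$. With (27),
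$$
\sum_jb_j^2H_{jj}=F(\mu)(1+O(\delta)),\qquad Q^2:=\sum_{j\ne l}b_j^2b_l^2H_{jl}^2\lesssim\delta^2F(\mu)^2 .
$$

It remains to bound the off-diagonal sum, for which we return to the full probability space. Multiply each $z_j$ by an independent uniform sign $\epsilon_j$. By symmetry, this preserves the law of the sample. By (3), it replaces $H_{jl}$ with $\epsilon_j\epsilon_lH_{jl}$ and leaves $Q$ unchanged. Applying (T2) to the signs shows that, with probability at least $1-n^{-15}$,
$$
\Big|\sum_{j\ne l}b_jb_lH_{jl}\Big|\le CQ\log n .
$$
On the intersection of the two events, $\hat F(\mu)=F(\mu)(1+O(\delta\log n))$. This proves Proposition 3.3. ∎

## 5 Discussion: two scales and one curve

A direction can be learned within the span once its variance is well above $\kappa_{\rm span}$. It can be learned at bounded training error only once its variance reaches the order of $\kappa_{\rm int}$. Signal that lies between the two scales forces misfitting. This needs neither exact orthogonality nor a difference between the training and test laws.

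Theorem 3.2 describes what the span contains. It is a lower bound for every method that outputs a span predictor. By Appendix B, it also bounds every method with linear output when the orientation is unknown. We have shown that a learner can approach it only in the model of Section 3.5, and only up to an additive $o(1)$ in test error. We have not optimized the logarithm or the power of $\theta$. Heavy tails and dependent coordinates are not covered.

## 6 Related perspectives

**The stylized frontier.** The question, the calculation (1), and the reflection argument of Appendix B are due to Ranade and Sahai [1]. They report that their same-distribution companion retains the threshold separation and forced misfit under the Gaussian spiked law, and that their multispike companion studies how misfit is shared among directions. Both are listed as in preparation. Theorem 3.2 requires no division of the spectrum into spikes and nuisance.

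**The two endpoints.** The value $F(\infty)$ is the known risk formula for minimum-norm interpolation [5], with dimension-free versions in [6, 7]. The value $F(0^+)$ is the random-projection formula of Dereziński, Liang, Liao and Mahoney [8] applied to $\Sigma^2$. They prove it in expectation when the stable rank exceeds the sample size by a constant factor. Neither endpoint formula gives the training error required for a prescribed test error.

**Other train–test tradeoffs.** Cheng, Duchi and Kuditipudi [9] compute the cost of failing to fit noisy data, and Cheng and Barber [10] treat general priors. Ghosh and Belkin [11] bound the cost of fitting below the noise level. These works concern optimal training errors at or below the noise variance. Here the required training error can diverge without any noise.

**Anti-shrinkage.** Negative ridge penalties [12, 13] and inflation of the interpolator [14] can reduce test error. They are particular paths in the span, so Theorem 3.2 bounds them from below. The shift in Proposition 3.6 is of the same kind as the errors-in-variables correction discussed in [1].

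**Methods.** Turning a matrix polynomial into a block resolvent is the linearization method of [15], used for regression in [16]. Deleting a row to obtain a self-consistent equation is standard in random matrix theory. The head–tail estimates of Lemma 4.1 are in the style of [13, 17]. The particular ingredient here is the convex–concave potential $\Psi$, which gives stability uniformly over $\mu$ and over the spectrum.

## Appendix A. One event serves every weight

The relevant range of $\log\mu$ has no bound in terms of $n$ alone. A small grid nevertheless suffices, because $\hat F$ is a rational function of low degree.

**Lemma A.1.** *Let $n$ be large and $\epsilon\ge n^{-1/2}$. Suppose that for each $\mu>0$, with probability at least $1-n^{-10}$, $X$ has rank $n$ and $|\log(\hat F(\mu)/F(\mu))|\le\epsilon$. Then with probability at least $1-n^{-7}$, we have $|\log(\hat F(\mu)/F(\mu))|\le8\epsilon$ for all $\mu>0$.*

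*Proof.* Call a positive function $f$ *admissible* if both $f$ and $\mu/f$ are nondecreasing. Such a function is continuous. Define its *bend* on an interval as the smaller of the increments of $\log f$ and $\log(\mu/f)$. By (4), $\hat F$ is admissible whenever it is positive.

*The random curve has few bends.* Suppose that $X$ has rank $n$ and $\hat F>0$. The Schur complement formula gives
$$
\hat F(\mu)=\frac{\det(P+\mu P')}{\det(W+\mu K^2/n)},
$$
where $P$ and $P'$ are the positive semidefinite matrices of $E_{\rm test}$ and $E_{\rm train}$ as quadratic forms in $(\alpha,1)$. By simultaneous diagonalization, the two determinants split into $2n+1$ factors in total, each affine in $\mu$ with nonnegative coefficients.

The slope of each factor on log–log axes is $0$, $1$, or a logistic function of $\log\mu$. A logistic function is within $L^1$ distance $2\log2$ of a step. So the slope $\phi=d\log\hat F/d\log\mu\in[0,1]$ is within $L^1$ distance $5n$ of an integer-valued function $\phi_0$ with at most $2n+1$ jumps. On an interval without a jump, the bend $\min\{\int\phi,\int(1-\phi)\}$ is at most $\int|\phi-\phi_0|$. Hence $\hat F$ has bend at least $\epsilon$ on at most $2n+1+5n/\epsilon<n^2$ nonoverlapping intervals.

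*A deterministic grid.* Let $\bar F(\mu)$ be the smallest median of $\hat F(\mu)$. It is admissible, and $|\log(\bar F/F)|\le\epsilon$. Fix a compact interval in $(0,\infty)$. Cut it from left to right into cells on which $\bar F$ has bend exactly $5\epsilon$, allowing a smaller bend on the last cell.

Suppose there were $n^2$ full cells. With positive probability, $X$ would have rank $n$ and $|\log(\hat F/\bar F)|\le2\epsilon$ would hold at all their endpoints. Then $\hat F$ would have bend at least $\epsilon$ on each of them, a contradiction. So the grid has at most $n^2+1$ points.

With probability at least $1-n^{-7}$, we have $|\log(\hat F/\bar F)|\le2\epsilon$ on the whole grid. On each cell, one of $\log\bar F$ and $\log(\mu/\bar F)$ changes by at most $5\epsilon$. The corresponding monotonicity of $\hat F$ gives $|\log(\hat F/\bar F)|\le7\epsilon$ throughout the cell. The probability bound does not depend on the compact interval, so we may let that interval increase to $(0,\infty)$. ∎

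## Appendix B. Unknown orientation extends the lower bound beyond the span

Let $O$ be a Haar-distributed orthogonal matrix, independent of the sample. A learner observes $(OX,y)$ and outputs any vector $\hat u\in\mathbb R^p$, which is tested on inputs rotated by $O$. The learner may be randomized, and it may know the spectrum and $b$.

**Corollary B.1.** *Under the hypotheses of Theorem 3.2, a learner with $\mathbb E\,E_{\rm train}\le t$ has*
$$
\mathbb E\,E_{\rm test}\ge(1-2\Delta)\,g\big(t/(1-2\Delta)\big).
$$

*Proof.* We use the reflection of [1, Appendix D]. In the original coordinates the predictor is $u=O^\top\hat u$. Condition on $(X,y)$ and on the learner's random seed, and let $P$ project onto the span of $X$. The matrix $O(2P-I)$ has the same law as $O$ and produces the same observations. It replaces $u$ with $(2P-I)u$.

The midpoint of these two predictors is $Pu$, so convexity gives $\mathbb E\,E_{\rm test}(u)\ge\mathbb E\,E_{\rm test}(Pu)$. Also $u$ and $Pu$ have the same training error. For every $\mu>0$, therefore,
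$$
\mathbb E\,E_{\rm test}(u)+\mu t\ \ge\ \mathbb E\hat F(\mu)\ \ge\ (1-n^{-5})(1-\Delta)F(\mu)\ \ge\ (1-2\Delta)F(\mu).
$$
Subtract $\mu t$ and take the supremum over $\mu$. ∎
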